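# Nearly Tight Bounds for Allocating Several Resources under Varying Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system offers $d$ resources whose capacities change over time. Each of $n$ jobs has a profit and asks for an amount of every resource during one time interval, which may differ from resource to resource. The goal is a most profitable set of jobs that respects all capacities. One resource gives the unsplittable flow problem on a line, and two resources capture its version with bag constraints. For every fixed $d\ge2$, we show that the best ratio achievable in polynomial time is $(\log\log n)^{d-1\pm o(1)}$, unless NP has quasi-polynomial time algorithms. The algorithm is deterministic and does not need the no-bottleneck assumption. When every job uses the same interval on all resources, we prove a weaker lower bound: two resources already exclude every constant ratio, unless P = NP.

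## 1 Introduction

In the *unsplittable flow problem on a line* (UFP), jobs compete for one resource whose capacity varies with time. Chakaravarthy et al. [7] studied the version BagUFP, where the jobs are grouped into bags and at most one job may be taken from each bag. They obtained the ratio $O(\log n)$ in general, and a constant ratio when no demand exceeds any capacity.

The bag constraint is itself a second resource. It has one timeslot of unit capacity per bag, and every job occupies the timeslot of its bag. This leads to a more general question. A job may need a network link while its data is loaded, processors while it runs, and storage afterwards, and the supply of each may vary. How much does each additional resource cost in the approximation ratio? We show that it costs a factor of essentially $\log\log n$.

**MultiUFP - Problem Definition:** There are $d$ resources. Resource $r$ has its own sequence of timeslots, with a positive integer capacity $c_r(t)$ at timeslot $t$. There is a set $\mathcal U$ of $n$ jobs. Job $u$ has a profit $p(u)\ge0$. On each resource $r$ it has a *span* $[s_r(u),e_r(u)]$ and an integer *demand* $h_r(u)\ge0$, and it is *active* at the timeslots of that span. A set $S\subseteq\mathcal U$ *respects* resource $r$ if, at each timeslot $t$, its active jobs have total demand at most $c_r(t)$. It is *feasible* if it respects every resource. We seek a feasible set Opt of maximum profit. □

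*Remark.* We discard jobs that are infeasible on their own. After merging neighbouring timeslots with the same active jobs, each resource has $O(n)$ timeslots. We assume $n\ge16$, and $\log$ is to base 2.

**Special Cases of MultiUFP:**

- *UFP and BagUFP.* The former is the case $d=1$. The latter lies within the case $d=2$.
- *Common spans (VectorUFP).* Every job has the same span on all resources. This is UFP with vector demands and capacities.
- *Bounded bottlenecks.* Throughout, $\Delta\ge16$ is a number such that, on each resource, the largest demand is at most $\Delta$ times the smallest capacity. Under the no-bottleneck assumption, $\Delta$ can be taken constant.

**Prior Work:** Bonsma et al. [5] gave the first constant ratio for UFP, and Grandoni et al. [13] gave a PTAS. BagUFP is APX-hard [22]. Its ratio was lowered from $O(\log n)$ [7] to $O(\log n/\log\log n)$ by Grandoni, Ingala and Uniyal [12]; see [2] for a recent account.

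Jobs made of $d$ intervals have been studied under uniform capacity. Bar-Yehuda et al. [3] obtained the ratio $2d$ for unit demands and capacities, and Bar-Yehuda and Rawitz [4] obtained $O(d)$ for arbitrary demands. Karapetyan et al. [16] gave a quasi-polynomial approximation scheme for a multi-dimensional variant with common spans and quasi-polynomially bounded data.

Under varying capacity, treating the resources one at a time by the methods of [7,12] loses a nearly logarithmic factor for each. For fixed $d\ge2$, we know of no better published bound, and of no published super-constant lower bound.

**Our Results:** Fix $d\ge2$ and $0<\epsilon<1$, and put $\kappa=\log\log\min\{n,\Delta\}$.

- MultiUFP has a deterministic polynomial time $O(\kappa^{d-1}\log\kappa)$-approximation algorithm.
- The exponent is optimal in both parameters. The ratio $(\log\log\Delta)^{d-1-\epsilon}$ is NP-hard to achieve for every sufficiently large constant $\Delta$. The ratio $(\log\log n)^{d-1-\epsilon}$ cannot be achieved unless NP has quasi-polynomial time algorithms.
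- VectorUFP with two resources is NP-hard to approximate within any constant.

The second result uses different spans on different resources. We do not determine the exponent for VectorUFP.

## 2 Overview

This section states the main lemmas and derives the theorems from them.

**The algorithm.** We divide the jobs into classes within which conflicts are sparse relative to a fractional solution $x\in[0,1]^{\mathcal U}$. A *penalty function of cost* $\delta>0$ for a set $F\subseteq\mathcal U$ on resource $r$ is a function $\phi:F\times F\to\mathbb R_{\ge0}$ with two properties.

1. If $S\subseteq F$ and $\sum_{v\in S\setminus\{u\}}\phi(u,v)<1$ for all $u\in S$, then $S$ respects $r$.
2. For all $u\in F$, we have $x(u)+\sum_{v\in F\setminus\{u\}}\phi(u,v)x(v)\le\delta$.

**Lemma 1 (Partition).** *In polynomial time one can compute $x\in[0,1]^{\mathcal U}$ with $\sum_up(u)x(u)\ge p(\mathrm{Opt})$ and, for each resource, a partition of $\mathcal U$ into $O(\kappa)$ classes with penalty functions whose costs sum to $O(\log\kappa)$.*

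The lemma is proved in Sections 3 and 4. Classes of constant cost would only give the exponent $d$. The exponent $d-1$ comes from bounding the number of classes and their total cost simultaneously. The next lemma is the familiar rounding with alteration, as in [6].

**Lemma 2.** *Suppose $F$ has a penalty function $\phi_r$ of cost $\delta_r$ on each resource $r$, and let $\delta=\sum_r\delta_r$. A feasible set of profit at least $\frac1{4\delta}\sum_{u\in F}p(u)x(u)$ can be found in deterministic polynomial time.*

*Proof.* Let $\phi=\sum_r\phi_r$. Put each $u\in F$ into a set $S'$ independently with probability $x(u)/(2\delta)$. By the second property,
$$\Psi=\sum_{u\in S'}p(u)\Big(1-\sum_{v\in S'\setminus\{u\}}\phi(u,v)\Big)$$
has expectation at least the claimed profit. The method of conditional expectations finds a set $S'$ for which $\Psi$ is at least this large. Keep the jobs whose bracket is positive. They have profit at least $\Psi$, and they are feasible by the first property. □

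**Theorem 1.** *MultiUFP has a deterministic polynomial time algorithm with ratio $C^d\kappa^{d-1}\log\kappa$, where $C$ is an absolute constant.*

*Proof.* A *cell* is a nonempty intersection of $d$ classes, one from each partition of Lemma 1. Apply Lemma 2 to each of the at most $n$ cells, and let $S$ be the best set found. Summing the guarantees gives $p(\mathrm{Opt})\le4p(S)\sum_F\delta(F)$, where $F$ ranges over the cells. Each class contains at most $(O(\kappa))^{d-1}$ cells. Hence $\sum_F\delta(F)\le d\cdot O(\log\kappa)\cdot(O(\kappa))^{d-1}$. □

**The lower bound.** A *clause system* has $d$ disjoint groups of variables, with values in $[R]=\{1,\dots,R\}$, and a multiset of clauses. A clause names one variable from each group and requires a value for each. It is satisfied if all $d$ requirements hold. Let val denote the largest fraction of clauses satisfied by one assignment.

A resource of varying capacity can simulate one group of variables, for $R$ almost as large as $\log\log\Delta$.

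**Lemma 3 (Simulation).** *Take a clause system with $m$ clauses and an integer $M\ge2$, and let $L=M^R$. One can construct a MultiUFP instance with $d$ resources and at most $(4dmL)^{L+1}$ jobs, in time polynomial in this bound, such that all demands and capacities lie in $[1,2^L]$ and*
$$\mathrm{val}/2\ \le\ p(\mathrm{Opt})\ \le\ \mathrm{val}+5d^2R/\sqrt M .$$

**Lemma 4.** *For every $d\ge2$ and $0<\epsilon<1$ there is a constant $C$ with the following property. From a 3SAT formula of size $N$ and an integer $R\ge C$, one can construct a clause system in time $N^{C\log R}2^{R^C}$. If the formula is satisfiable then $\mathrm{val}\ge R^{-1-\epsilon}$, and otherwise $\mathrm{val}\le R^{-d+\epsilon}$.*

These lemmas are proved in Sections 5 and 6. For constant $R$, a gap of this strength is known from the work of Minzer and Zheng [20]. We include a proof because we need $R$ to grow with $N$.

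**Theorem 2.** *Fix $d\ge2$ and $0<\epsilon<1$, and consider MultiUFP with $d$ resources.*

*(a) For every sufficiently large constant $\Delta$, it is NP-hard to achieve the ratio $(\log\log\Delta)^{d-1-\epsilon}$, even if all demands and capacities lie in $[1,\Delta]$.*

*(b) No polynomial time algorithm has ratio $(\log\log n)^{d-1-\epsilon}$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{O(\log^3N)})$.*

*Proof.* Apply Lemma 4 with $\epsilon/3$, and then Lemma 3 with $M=R^{2d+4}$. For large $R$ the additive error is at most $R^{-d}$. The optima in the two cases therefore differ by a factor of at least $R^{d-1-2\epsilon/3}/4$. Since $\log L=(2d+4)R\log R$, this factor exceeds $(C'\log L)^{d-1-\epsilon}$ for any constant $C'$, once $R$ is large.

For (a), take the largest $R$ with $2^L\le\Delta$. Then $\log\log\Delta=O(\log L)$, and the reduction takes polynomial time.

For (b), take the largest $R$ with $L\le\log N$. Then $\log m=O(\log N\log R)$, so $\log n=O(\log^3N)$. It follows that $\log\log n=O(\log\log N)=O(\log L)$. □

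Common spans need a different reduction, which is given in Section 7.

**Theorem 3.** *VectorUFP with two resources is NP-hard to approximate within any constant. This holds even if one capacity increases with time and the other decreases.*

*Remark.* Two of the proofs also apply to BagUFP. The bag resource needs only one class, of cost 1, so the proof of Theorem 1 gives the ratio $O(\kappa)$. The second resource in Theorem 3 only enforces bags, so the constant ratio asked for in [7] would imply P = NP.

## 3 Small and Large Jobs

We prove Lemma 1, apart from a statement about rectangles that is deferred to Section 4. We consider one resource at a time and omit its index.

Let $\mathtt{bt}(u)$ be a timeslot of least capacity in the span of $u$, and let $\mathtt{bc}(u)$ be that capacity. Put $\mathtt{sl}(u)=\mathtt{bc}(u)-h(u)$. Call $u$ *small* if $h(u)\le\mathtt{bc}(u)/4$, and *large* otherwise.

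Following [5], associate with a large job $u$ the rectangle $[s(u)-1,e(u)]\times[\mathtt{sl}(u),\mathtt{bc}(u)]$. Shrink the rectangle of the $i$th job by $i/(3n)$ on each side, and call the result $P(u)$. The shrunken rectangles are in *general position*, meaning that no two have collinear sides. Two of them meet exactly when the original interiors meet. The following facts are essentially from [5].

**Lemma 5.** *Large jobs with pairwise disjoint rectangles respect the resource. In a feasible set, at most 8 rectangles contain any one point.*

*Proof.* In the first case, the jobs active at $t$ occupy interior-disjoint subintervals of $[0,c(t)]$ whose lengths are their demands.

For the second claim, the jobs whose rectangles contain a given point are active at a common timeslot $t$. They also satisfy $\mathtt{sl}<y\le\mathtt{bc}$ for a common $y$. Among those with $\mathtt{bt}\le t$, let $u$ have the latest bottleneck. The others with $\mathtt{bt}\le t$ are active at $\mathtt{bt}(u)$, so their total demand is at most $\mathtt{sl}(u)<y$. Each demand exceeds $y/4$, so there are at most three others. The jobs with $\mathtt{bt}>t$ are handled symmetrically. □

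We take for $x$ an optimal solution of the following relaxation, whose constraints are imposed on every resource. Similar programs appear in [1,12].
$$\max\sum_up(u)x(u)\quad\text{s.t.}\quad\sum_{u\text{ active at }t}h(u)x(u)\le c(t)\ \ \forall t,\qquad\sum_{u:\,z\in P(u)}x(u)\le8\ \ \forall z\in\mathbb R^2,\qquad0\le x\le1 .$$
Each resource has $O(n^2)$ distinct constraints. We refer to $x$-values as *weights*.

### 3.1 Small Jobs

The small jobs form one class. Let $\phi(u,v)=4h(v)/\mathtt{bc}(u)$ if $v$ is active at $\mathtt{bt}(u)$, and let $\phi(u,v)=0$ otherwise. The capacity constraint at $\mathtt{bt}(u)$ gives the second property with $\delta=5$.

For the first property, fix $t$ and consider the jobs of $S$ that are active at $t$ and have $\mathtt{bt}\le t$. Let $u$ be the one with the latest bottleneck. All of them are active at $\mathtt{bt}(u)$, so their demand is at most $h(u)+\mathtt{bc}(u)/4\le c(t)/2$. The same holds for those with $\mathtt{bt}>t$.

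### 3.2 Large Jobs

Write a rectangle as $P=X(P)\times Y(P)$. We say that $Q$ *crosses* $P$ if $X(Q)\subsetneq X(P)$ and $Y(Q)\supsetneq Y(P)$. This relation is transitive. If two rectangles meet, then one crosses the other or one contains a corner of the other.

**Lemma 6.** *The rectangles can be split into two families such that, for some $\Lambda=O(\log\min\{n,\Delta\})$:*

- *in the first family, the members that cross any given member weigh at most $\Lambda$;*
- *in the second family, the members crossed by any given member weigh at most $\Lambda$.*

*Proof.* By the LP constraints, it suffices to pierce the rectangles in question with $O(\log\min\{n,\Delta\})$ points.

The rectangles crossed by a given rectangle share a timeslot $t_0$, and they cut intervals from the vertical line through its middle. They can therefore be pierced by as many points as the largest number of pairwise disjoint ones among them. If two of them are disjoint and $P(u')$ lies below $P(u)$, then
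$$\mathtt{bc}(u')\le\mathtt{sl}(u)<\tfrac34\mathtt{bc}(u).\tag{1}$$
The bottleneck capacities of large jobs differ by a factor of at most $4\Delta$, so $O(\log\Delta)$ points suffice. If $\Delta\le n$, we put all rectangles into the second family.

Otherwise, let $\mathrm{len}(u)$ be the number of timeslots in the span of $u$. Put $P(u)$ into the first family if some timeslot of capacity at most $\mathtt{sl}(u)$ lies within distance $\mathrm{len}(u)$ of this span. Put the remaining rectangles into the second family.

Suppose $P(v)$ crosses $P(u)$ in the first family. Since $\mathtt{sl}(v)\le\mathtt{sl}(u)<\mathtt{bc}(u)$, the low timeslot near $v$ lies outside the span of $u$. Suppose it lies to the left. Then $s(v)-s(u)<\mathrm{len}(v)$, so $v$ is active at $s(u)$ or at a timeslot $s(u)+2^i$. The other side is symmetric. Thus $O(\log n)$ points on a horizontal line through $P(u)$ pierce all such $P(v)$.

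In the second family, take $u,u'$ as in (1), with both bottlenecks at or before $t_0$. Then $\mathtt{bt}(u')<s(u)-\mathrm{len}(u)$, and so
$$t_0-\mathtt{bt}(u')+1\ \ge\ 2\,(t_0-\mathtt{bt}(u)+1).$$
A pairwise disjoint collection therefore has $O(\log n)$ such members. By symmetry, it has $O(\log n)$ members with bottleneck after $t_0$. □

A weighted family $F$ of rectangles is *$\delta$-sparse* if every $P\in F$ has a set $N(P)\subseteq F$ with the following properties. The set $N(P)$ contains $P$ and weighs at most $\delta$. Whenever $P,Q\in F$ meet, $Q\in N(P)$ or $P\in N(Q)$. By Lemma 5, the indicator of $P(v)\in N(P(u))$ is then a penalty function of cost $\delta$.

**Lemma 7.** *Consider weighted rectangles in general position. Suppose that those containing any one point weigh at most 1, and those crossing any one rectangle weigh at most $\Lambda$. Let $k\ge\max\{2,\ln\Lambda\}$ be a power of two. In time polynomial in $k$ and the input size, the rectangles can be partitioned into $O(k)$ classes $F_i$, where $F_i$ is $\delta_i$-sparse and $\sum_i\delta_i=O(\log k)$.*

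Apply Lemma 7 to both families of Lemma 6, with weights $x/8$ and $k=O(\kappa)$. For the second family, exchange the two axes. Together with the class of small jobs, this proves Lemma 1.

## 4 Partitioning the Rectangles

We prove Lemma 7 by adapting the colouring argument of Chalermsook and Walczak [8]. The dyadic bands and the coverings below are their ideas. They rank a rectangle by the largest clique among the taller rectangles that meet it. We replace this maximum by a sum of exponentials. The sum also detects many disjoint crossing rectangles, which lets the subdivision stop after $O(k)$ bands, however small the individual weights are.

### 4.1 Algorithm

Let $x(Q)$ be the weight of $Q$. For a rectangle $P$ and a set $A$ of rectangles, let $\ell(P,A,t)$ be the weight of those $Q\in A$ with $Y(Q)\supsetneq Y(P)$ and $t\in X(Q)$.

Define a measure $\nu_{P,A}$ on $X(P)$ as follows. Every rectangle $Q$ that crosses $P$, whether or not it lies in $A$, contributes an atom at the left end $t_Q$ of $X(Q)$. The mass of this atom is
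$$k\,x(Q)\,e^{k\,\ell(P,A,t_Q)} .$$
Let $Z(P,A)$ be the total mass. Then $Z(P,A)\le k\Lambda e^k<e^{4k}$.

If $Q$ crosses $P$, then every rectangle crossing $Q$ crosses $P$, and $\ell(P,A,t)\ge\ell(Q,A,t)$. Hence
$$\nu_{P,A}(X(Q))\ge Z(Q,A)\qquad\text{whenever }Q\text{ crosses }P.\tag{2}$$

**Bands:** Let $F_0$ consist of the rectangles with $Z(P,\emptyset)<1$. Let $A_0=\emptyset$, and let $A_{4k}$ contain all rectangles outside $F_0$. We construct a chain $A_0\subseteq A_1\subseteq\dots\subseteq A_{4k}$.

For each interval $[a,b]$ of integer length obtained by repeatedly halving $[0,4k]$, call $A_b\setminus A_a$ a *band* of *width* $b-a$. We maintain
$$Z(P,A_a)\ge e^a\quad\text{and}\quad Z(P,A_b)<e^b\qquad\text{for all }P\in A_b\setminus A_a.\tag{3}$$
This holds for $[0,4k]$.

To split a band at $j=(a+b)/2$, start with $A=A_a$ and scan the band in order of decreasing $|Y(P)|$. Add $P$ to $A$ if $Z(P,A)<e^j$, and let $A_j$ be the final set. The value $Z(P,A)$ depends only on the members of $A$ that are strictly taller than $P$. Later additions therefore do not change it, and (3) holds for both halves.

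**Classes:** Let $\mathcal B$ be a band of width $w$. A rectangle $P\in\mathcal B$ is *covered* in $\mathcal B$ if it has a point $z(P)$ such that, among the members of $\mathcal B$ containing $z(P)$:

- those whose top is at least as high as that of $P$ weigh at least $4w/k$;
- those whose bottom is at least as low as that of $P$ weigh at least $4w/k$.

If $P$ is covered in some band, let $\mathcal B$ be the widest such band and place $P$ in a class $F(\mathcal B)$. Place every other $P\notin F_0$ in a class $F'(\mathcal B)$, where $\mathcal B$ is its band of width 1. Including $F_0$, there are at most $12k$ classes.

### 4.2 Analysis

In a band of width $w$, the uncovered members containing a given point weigh at most $8w/k$. Indeed, each fails one of the two conditions at that point. Among those failing the first, the one with the lowest top shows that together they weigh less than $4w/k$. The second condition is symmetric.

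The next lemma shows that crossings by covered members can be located with a few points.

**Lemma 8.** *Every member $P$ of a band $\mathcal B$ has two points with the following property. If $Q$ is covered in $\mathcal B$ and crosses $P$, then $Q$ contains one of these points, or $z(Q)\in P$.*

*Proof.* Let $\mathcal B=A_b\setminus A_a$, $w=b-a$ and $\nu=\nu_{P,A_a}$. Let $t^-$ be the least number with $\nu((-\infty,t^-])\ge e^a/2$. Let $t^+$ be the greatest number with $\nu([t^+,\infty))\ge e^a/2$. Both exist by (3). Choose two points of $P$ with these first coordinates.

Write $z(Q)=(t,y)$. By (2) and (3), $\nu(X(Q))\ge e^a$. So $t<t^-$ implies $t^-\in X(Q)$, and $t>t^+$ implies $t^+\in X(Q)$. In either case $Q$ contains a chosen point.

It remains to exclude the case where $t^-\le t\le t^+$ and $y\notin Y(P)$. By symmetry, suppose $Y(P)$ lies above $y$. Let $K$ be the set of members of $\mathcal B$ that contain $z(Q)$ and reach at least as high as $Q$. It weighs at least $4w/k$, and each $Q'\in K$ has $Y(Q')\supsetneq Y(P)$.

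The point $t$ divides $X(Q')$ into two closed intervals. We claim that one of them has $\nu$-measure at least $e^a/2$. If $X(Q')\subseteq X(P)$, then $Q'$ crosses $P$, and the claim follows from (2) and (3). Otherwise $X(Q')$ contains the whole part of $X(P)$ on one side of $t$, and the claim follows from $t^-\le t\le t^+$.

For a subset of $K$ of weight at least $2w/k$, this interval lies on the same side of $t$. These intervals are nested; let $J$ be the shortest. On $J$, passing from $A_a$ to $A_b$ increases $\ell(P,\cdot,\cdot)$ by at least $2w/k$. Thus
$$Z(P,A_b)\ \ge\ e^{2w}\nu(J)\ \ge\ e^{a+2w}/2\ >\ e^b,$$
which contradicts (3). □

We can now bound the sparsity of each class.

*The class $F_0$.* The rectangles crossing $P$ weigh less than $1/k$. Let $N(P)$ consist of the members that cross $P$ or contain a corner of $P$. The class is 5-sparse.

*A class $F(\mathcal B)$ of width $w$.* Its members are uncovered in the parent band, so those containing any one point weigh at most $16w/k$. For the widest band this bound is trivial. Let $N(P)$ consist of the members containing a corner of $P$, the point $z(P)$, or one of the two points from Lemma 8. By that lemma, the class is $(112w/k)$-sparse. The $4k/w$ bands of width $w$ contribute 448 in total, and there are $O(\log k)$ widths.

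*A class $F'(\mathcal B)$, where $\mathcal B=A_{a+1}\setminus A_a$.* Let $\xi$ be the weight of the members of $\mathcal B$ that cross $P$. Using $e^z\ge z$, (2) and (3), we get
$$e^{a+1}\ >\ Z(P,A_{a+1})\ \ge\ k\sum_{Q\in\mathcal B\text{ crossing }P}x(Q)\,\nu_{P,A_a}(X(Q))\ \ge\ k\,\xi\,e^a .$$
Hence $\xi<3/k$. The members of the class containing a corner of $P$ weigh at most $32/k$, so the class is $(35/k)$-sparse. The $4k$ classes of this kind contribute 140.

The total is $O(\log k)$. All steps take polynomial time. It suffices to evaluate the masses within a relative error of one percent, which changes only the constants. This proves Lemma 7 and completes the proof of Theorem 1.

## 5 Simulating Variables by Capacities

We prove Lemma 3. Jobs are arranged along strings, and a job requiring the value $a$ must not be blocked during the preceding $M^a$ positions. Geometrically growing lengths also underlie the lower bounds for online interval selection [15]. Here they force the selected jobs to agree on a value.

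### 5.1 Construction

Let $B=4dmL$, and let $m_z$ be the number of clauses naming the variable $z$. For each $z$, choose pairwise disjoint sets $I(z,\gamma)\subseteq[B]$, one for each clause $\gamma$ naming $z$. If $\gamma$ requires $z=a$, its set has size $\lfloor B/(2dM^am_z)\rfloor$. Thus
$$\frac1{4dM^am_z}\ \le\ \frac{|I(z,\gamma)|}B\ \le\ \frac1{2dM^am_z}.\tag{4}$$

There is a job $(\pi,\gamma)$ for every clause $\gamma$ and every string $\pi\in[B]^b$ with $0\le b<L$. Its *depth* is $b$, and its profit is $B^{-b}/(mL)$.

Consider resource $r$. Call $(\pi,\gamma)$ an *ancestor* of $(\pi',\gamma')$ if both clauses name the same variable $z$ of group $r$, and $\pi'$ begins with $\pi$ followed by a symbol of $I(z,\gamma)$. This is the ancestor relation of a forest, and each job has at most one ancestor of each depth.

The timeslots of resource $r$ are the jobs, listed in preorder. The span of a job consists of itself and its descendants. A job of depth $b$ has demand $2^b$. If its clause requires the value $a$ in group $r$, then its timeslot has capacity
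$$2^b+2^{\max\{0,\,b-M^a\}}-1 .$$

Only the job and its ancestors are active at this timeslot, and the ancestors demand at most $2^b-1$ in total. The capacity constraint therefore says exactly the following.

(∗) *If the job is selected, then none of its ancestors of depth at least $b-M^a$ is selected.*

### 5.2 Analysis

For a set $S$ of jobs, let $S_\pi=\{\gamma:(\pi,\gamma)\in S\}$. Choose $b\in\{0,\dots,L-1\}$ uniformly, and then $\pi\in[B]^b$ uniformly. Then $p(S)=\mathbb E|S_\pi|/m$.

**From an assignment to a solution.** Take all jobs whose clauses are satisfied by an optimal assignment. Delete those that violate (∗) on some resource.

Suppose the assignment sets $z=a$. By (4), the sets $I(z,\gamma)$ of the satisfied clauses occupy at most a fraction $1/(2dM^a)$ of $[B]$. Now fix a satisfied clause $\gamma$. A union bound over $d$ resources, and over the at most $M^a$ relevant positions on each, shows that $(\pi,\gamma)$ is deleted with probability at most $1/2$. Hence $p(\mathrm{Opt})\ge\mathrm{val}/2$.

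**From a solution to assignments.** Let $S$ be feasible and let $\theta=M^{-1/2}$. A value $a$ is *popular* for $z$ at $\pi$ if at least $\theta m_z$ clauses of $S_\pi$ require $z=a$. We claim that, for every $z$,
$$\Pr[z\text{ has at least two popular values at }\pi]\ \le\ 4dR\theta.\tag{5}$$

Fix $a<R$, and reveal a uniform string of length $L$ one symbol at a time. Call a depth *critical* if, at the current prefix $\pi$, the value $a$ and some larger value are both popular for $z$. Divide the depths into windows of length $M^{a+1}$.

At a critical depth, (4) shows that the next symbol lies in $I(z,\gamma)$ for some $\gamma\in S_\pi$ with probability at least $\theta/(4dM^a)$. If it does, then $(\pi,\gamma)$ is a selected ancestor of every job that names $z$ at a longer prefix. By (∗), no such job requiring a value above $a$ is selected at the next $M^{a+1}$ depths. The window then has no further critical depth.

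Consequently, a window has at most $4dM^a/\theta$ critical depths in expectation. This is a fraction $4d/(\theta M)=4d\theta$ of its length. Summing over $a$ proves (5).

For each $\pi$, assign to every variable its popular value if it has exactly one, and an arbitrary value otherwise. At most $m\cdot\mathrm{val}$ clauses of $S_\pi$ are satisfied. Every other clause of $S_\pi$ requires an unpopular value or names a variable with at least two popular values. Since $\sum_zm_z=dm$,
$$p(S)\ \le\ \mathrm{val}+dR\theta+4d^2R\theta\ \le\ \mathrm{val}+5d^2R/\sqrt M .$$
This proves Lemma 3.

## 6 Hard Clause Systems

We prove Lemma 4 using the noisy equality test of [17,19]. We can afford to lose a small power of $R$ in completeness, and for this reason the argument is unconditional.

A *unique game* is a bipartite multigraph with a label set $\Sigma$ and a permutation $\pi_e$ of $\Sigma$ for each edge $e=(v,w)$. A labelling satisfies $e$ if $\pi_e$ maps the label of $w$ to that of $v$. The value of the game is the largest fraction of edges satisfied by a labelling. We use three known results.

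- For every $\delta>0$ there is a label set for which it is NP-hard to distinguish value at least $1/3$ from value at most $\delta$ [18].
- If a unique game has value at most $\delta$, then its $j$-fold parallel repetition has value at most $(4\delta)^{j/4}$ [9].
- Let $g=\sum_{|J|\le D}g_J$ be the orthogonal (Efron–Stein) decomposition of a function of degree at most $D$ on a finite product space. For $q\ge2$,
$$\|g\|_q\le(2\sqrt q)^D\,\Big\|\big(\textstyle\sum_Jg_J^2\big)^{1/2}\Big\|_q.\tag{6}$$
This is Bourgain's symmetrization followed by Bonami's inequality [21, Section 10.4 and Theorem 9.21].

Put $\eta=\epsilon/(4d)$ and $D=\lceil d/\eta\rceil$, and fix an even integer $q\ge1/\eta$. Let $\rho=1/\lceil R^\eta\rceil$ and $\tau=R^{-2Dq}$. In this section, $R$ is sufficiently large and implied constants depend only on $d$ and $\epsilon$.

### 6.1 Construction

Take a sufficiently small constant $\delta$, and repeat the game $\lfloor\eta\log_3R\rfloor$ times. The resulting game has size $N^{O(\log R)}$ and $R^{O(1)}$ labels. Its value is at least $R^{-\eta}$ in the satisfiable case, and at most $\tau^2R^{-d-1}$ otherwise.

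Identify $[R]$ with $\mathbb Z_R$. For each right vertex $w$, the variables of group $r$ describe a function $f_{r,w}:\mathbb Z_R^\Sigma\to\mathbb Z_R$ with $f_{r,w}(y+a\mathbf 1)=f_{r,w}(y)+a$. There is one variable for each orbit of these shifts, so a condition $f_{r,w}(y)=a$ is a requirement on one variable.

Generate a random clause as follows.

1. Choose the left end $v$ of a uniform edge. Choose $d$ independent uniform edges $e_r=(v,w_r)$ at $v$.
2. Choose $a\in\mathbb Z_R$ and $y\in\mathbb Z_R^\Sigma$ uniformly.
3. Obtain $y_r$ from $y\circ\pi_{e_r}$ by independently keeping each coordinate with probability $\rho$, and resampling it otherwise.
4. Require $f_{r,w_r}(y_r)=a$ for all $r$.

If $m_0$ distinct clauses can occur, replace a clause of probability $\mu$ by $\lfloor\mu m_0R^{d+1}\rfloor$ copies. This changes val by at most $2R^{-d-1}$, so it suffices to analyse the distribution. The construction takes the claimed time.

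### 6.2 Analysis

In the satisfiable case, let $f_{r,w}(y)$ be the coordinate of $y$ at the label of $w$. By convexity, all $d$ edges are satisfied with probability at least $R^{-d\eta}$. The clause therefore holds with probability at least $R^{-d\eta}\rho^d/R=\Omega(R^{-1-\epsilon/2})$, as required.

For the other case, let $T_\rho$ be the noise operator of step 3, and put $\mathrm{Inf}_i(g)=\sum_{J\ni i,\,|J|\le D}\|g_J\|_2^2$.

**Lemma 9.** *If $g:\mathbb Z_R^\Sigma\to[0,1]$ has mean $1/R$ and $\mathrm{Inf}_i(g)\le\tau$ for all $i$, then $\|T_\rho g\|_d=O(R^{-1+\eta})$.*

*Proof.* Let $\bar g=\sum_{|J|\le D}g_J$. Expand $\mathbb E\big(\sum_{|J|\le D}g_J^2\big)^{q/2}$ over tuples of sets. By independence, tuples of pairwise disjoint sets contribute at most $\|\bar g\|_2^q$. For the other tuples, we use the pointwise bound $g_J^2\le R^D\|g_J\|_2^2$ and the inequality
$$\sum_{J\cap J'\ne\emptyset,\ |J|,|J'|\le D}\|g_J\|_2^2\,\|g_{J'}\|_2^2\le D\tau .$$
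They contribute at most $q^2D\tau R^{Dq/2}\le R^{-q}$. By (6), $\|\bar g\|_q=O(\|\bar g\|_2+1/R)$.

Hölder's inequality gives $\|\bar g\|_2^2=\langle g,\bar g\rangle\le R^{-1+1/q}\|\bar g\|_q$. These two estimates imply $\|\bar g\|_q=O(R^{-1+\eta})$.

Let $g'=T_\rho(g-\bar g)$, so that $\|g'\|_2\le\rho^D\le R^{-d}$. Since $0\le T_\rho g\le1$, we have $T_\rho g\le|T_\rho\bar g|+\min\{1,|g'|\}$. As $2\le d\le q$, it follows that
$$\|T_\rho g\|_d\le\|\bar g\|_q+\|g'\|_2^{2/d}=O(R^{-1+\eta}).\qquad\square$$

Fix an assignment. Let $g_{r,v,a}(y)$ be the probability, over edges $e=(v,w)$ at $v$, that $f_{r,w}(y\circ\pi_e)=a$. This function has mean $1/R$. The random clause holds with probability $\mathbb E_{v,a,y}\prod_rT_\rho g_{r,v,a}(y)$.

Call $v$ *exceptional* if $\mathrm{Inf}_i(g_{r,v,a})>\tau$ for some $i,r,a$. Label each exceptional $v$ by such an $i$. Label each $w$ at random from the list of coordinates that have influence at least $\tau/2$ on some indicator $\mathbf 1[f_{r,w}=a]$, or arbitrarily if this list is empty. The influences of these indicators sum to at most $dD$, so the list has at most $2dD/\tau$ entries.

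Influence is convex. Hence, for at least a fraction $\tau/2$ of the edges $e=(v,w)$ at an exceptional $v$, the list of $w$ contains $\pi_e^{-1}(i)$. The game thus has value at least $\Pr[v\text{ is exceptional}]\cdot\tau^2/(4dD)$.

In the unsatisfiable case, this gives $\Pr[v\text{ is exceptional}]\le R^{-d}$. By Hölder's inequality and Lemma 9, the clause holds with probability at most $R^{-d}+O(R^{-d+\epsilon/4})$. This proves Lemma 4 and completes the proof of Theorem 2.

## 7 Common Spans

We prove Theorem 3. We start from the following form of Feige's theorem on maximum coverage [10,11].

For every $\delta>0$ there is an integer $\beta\ge2$ for which the following problem is NP-hard. Given a set $E$, an integer $g$, and a family $\mathcal A$ of $\beta g$ subsets of size $|E|/g$, distinguish between two cases.

- *Yes:* some $g$ of the sets partition $E$.
- *No:* for every $j$, any $j$ sets cover at most a fraction $1-e^{-j/g}+\delta$ of $E$.

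Fix an integer $H\ge1$. Put $\Gamma_i=(1+i/3)^2$ and $\delta=1/(2\Gamma_H)$. We first compose this problem with itself, in the manner of Halperin and Krauthgamer [14].

Let $T$ be a nonempty prefix-closed set of sequences over $\mathcal A$, each of length at most $i$. Let $\mathrm{cost}(T)$ be the sum of $g^{-|\sigma|}$ over the nonempty sequences $\sigma\in T$. Let $\mathrm{cov}(T)$ be the fraction of $E^i$ covered by the products $A_1\times\dots\times A_i$ with $(A_1,\dots,A_i)\in T$.

**Lemma 10.** *In the no case, $\Gamma_i\,\mathrm{cov}(T)\le1+\mathrm{cost}(T)$ for all $0\le i\le H$.*

*Proof.* The case $i=0$ is immediate. To pass from $i$ to $i+1$, let $T_A$ be the set of continuations of a first symbol $A$ occurring in $T$. Put $z=\frac1g\sum_A\mathrm{cov}(T_A)$. By induction,
$$\mathrm{cost}(T)=\tfrac1g\textstyle\sum_A(1+\mathrm{cost}(T_A))\ge\Gamma_iz .$$
Apply the no case for each fixed choice of the last $i$ coordinates. By concavity, $y:=\mathrm{cov}(T)-\delta\le1-e^{-z}$.

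If $y\le0$, we are done. Otherwise $z\ge y+y^2/2$, and so
$$1+\mathrm{cost}(T)\ \ge\ \tfrac12+\big(\Gamma_i+\sqrt{\Gamma_i}\big)y\ \ge\ \Gamma_{i+1}(\delta+y).\qquad\square$$

### 7.1 Construction

**Blocks:** Let $W=\sum_{i=1}^H\beta^i$ and $M=\lceil\Gamma_HW\beta^H\rceil$. Let $\Omega_0$ contain only the empty word, and define
$$\Omega_{j+1}=(\mathcal A\times\Omega_j^M)^H\times\big[(|E|/g)^H\big].$$
A word of $\Omega_{j+1}$ has $H$ *stages*. Stage $i$ consists of a set $A_i$ followed by $M$ *subwords* from $\Omega_j$. The last symbol names an element of $A_1\times\dots\times A_H$.

Consider the tree of prefixes of the words in $\Omega_W$. It has constant depth and polynomial size. Where a prefix $v$ is followed by a part from $\Omega_j$ in this recursive description, the extensions of $v$ by that part form a *block* of *rank* $j$ with root $v$. Its subwords form its *sub-blocks*.

**Jobs:** For each block of rank $j\ge1$ with root $v$, and each $\omega\in\Omega_j$, create a job with *top* $v$ and *bottom* $v\omega$. We call these the block's *own* jobs. Two own jobs of a block share a bag if they have the same $HM$ subwords and name the same element of $E^H$. Distinct jobs have distinct bottoms.

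A set of jobs is *admissible* if it satisfies two conditions.

(i) No bottom of one of its jobs lies strictly between the top and the bottom of another.

(ii) It has at most one job from each bag.

**Profits:** The outermost block has weight 1. A sub-block in stage $i$ of a block of weight $\lambda$ has weight $\lambda\beta^i/(WM)$. The own jobs of a block of weight $\lambda$ have *score* $\lambda\beta^H$.

A word *meets* a job if it passes through its bottom. The profit of a job is its score times the probability that a uniform word meets it.

Consider a block of rank $j$ in isolation, with weight 1. Along any word, the weights of its sub-blocks sum to 1, and the total score met is at most $j\beta^H$. Each of its own jobs has profit $|E|^{-H}$ times the probability of its subwords.

**Resources:** List the nodes in postorder, and insert the bags with top $v$ immediately before $v$. These entries are the timeslots $1,\dots,t_{\max}$. The span $[s(u),e(u)]$ runs from the bottom of $u$ to its bag. Let $f(u)$ be the first timeslot in the subtree of this bottom. Set
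$$c_1(t)=4^t,\qquad h_1(u)=4^{s(u)}-\tfrac13\big(4^{f(u)}-1\big),\qquad c_2(t)=3\cdot4^{t_{\max}-t},\qquad h_2(u)=2\cdot4^{t_{\max}-e(u)}.$$

The first capacity increases, so only the starting timeslots of selected jobs matter. At $s(u)$, job $u$ leaves room for all jobs starting before $f(u)$, and for no job starting in $[f(u),s(u))$. A job starts in this range and is active at $s(u)$ exactly when the bottom of $u$ lies strictly between its top and bottom. So respecting the first resource is equivalent to (i).

On the second resource, two jobs of one bag exceed the capacity at their common end. Jobs from distinct bags demand at most $\frac83\cdot4^{t_{\max}-t}$ at $t$. So respecting the second resource is equivalent to (ii).

### 7.2 Analysis

Let $V_j$ be the best profit of an admissible set in an isolated block of rank $j$ and weight 1. Thus $V_0=0$ and $p(\mathrm{Opt})=V_W$.

**The yes case.** Select the own jobs whose sets $A_1,\dots,A_H$ all belong to the partition. They use each bag once and have profit 1. Use an optimal solution in every sub-block that is preceded by a set outside the partition. The result is admissible.

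A sub-block in stage $i$ is left unused with probability $\beta^{-i}$. Hence $V_{j+1}\ge1+(1-H/W)V_j$, which gives $V_W\ge W/(2H)$.

**The no case.** Fix an admissible set in a block of rank $j+1$. For each choice of the $HM$ subwords, let $T$ contain the sequences $(A_1,\dots,A_i)$, $0\le i\le H$, for which no selected job is met by the end of stage $i$. Let $\alpha=\mathbb E\,\mathrm{cost}(T)\in[0,W]$. We bound three contributions to the profit.

By (i), (ii) and Lemma 10, the selected own jobs have profit at most $\mathbb E\,\mathrm{cov}(T)\le(1+\alpha)/\Gamma_H$.

Call a sub-block *clean* if the prefix up to and including its root meets no selected job. Along any word, selected jobs are met in at most one clean sub-block, and that sub-block has weight at most $1/M$. Clean sub-blocks thus contribute at most $W\beta^H/M\le1/\Gamma_H$.

The sub-blocks of stage $i$ are clean whenever $(A_1,\dots,A_i)\in T$. There are $(\beta g)^i$ sequences of length $i$, and these sub-blocks have total weight $\beta^i/W$. So the expected weight of the clean sub-blocks along a word is at least $\alpha/W$. Cleanliness is determined at the root of a sub-block, so the other sub-blocks contribute at most $(1-\alpha/W)V_j$.

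Altogether,
$$V_{j+1}\ \le\ \frac{2+\alpha}{\Gamma_H}+\Big(1-\frac\alpha W\Big)V_j\ \le\ \frac2{\Gamma_H}+\max\Big\{V_j,\frac W{\Gamma_H}\Big\}.$$
It follows that $V_W\le3W/\Gamma_H\le27W/H^2$.

The two cases differ by a factor of at least $H/54$. Since $H$ is an arbitrary constant, Theorem 3 follows.
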